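# THE ONE-ROUND COMMUNICATION COST OF ROW THRESHOLDING IN FEDERATED ROBUST MATRIX COMPLETION AND PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several fast algorithms for robust low rank matrix completion (LRMC) and PCA mark the largest residuals of each row as possible outliers. When the columns are spread over $L$ nodes, the recent gen-AltGDmin-KLL algorithm does this with about $L$ words per row from each node. We determine the optimal one-round cost of this step. Suppose each of $n$ rows has at most $D$ entries, its $K$ largest must be marked, and fewer than $\beta K$ may be marked. For fixed $\beta>1$, the worst-case cost per node and row is

$$(1+o(1))\log_\beta\min\{L,\ \log(n/\delta),\ D/K,\ K\}\quad\text{words}$$

when the minimum grows, the failure probability $\delta$ vanishes, and words are much longer than $\log D$ bits. The lower bound allows arbitrary encodings across rows, shared randomness and unlimited downlink. We also show that gen-AltGDmin tolerates an outlier fraction of order $1/(\mu^2\kappa^2r)$, where $\mu,\kappa,r$ are the incoherence, condition number and rank. This order is optimal under its incoherence assumption; the earlier guarantee scaled as $r^{-3/2}$. With missing entries, this second result assumes enough fresh samples at each step and outliers fixed before sampling.

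## 1 INTRODUCTION

Robust LRMC and PCA separate a low rank matrix from sparse gross errors. In a federated setting each node owns some columns, so no node can tell by itself which of its residuals are among the largest of a row. Anonymous (2027), called *the source* below, considers three remedies. Local thresholds are free but can mark $L$ times too many entries. Exact thresholds require uploading every candidate. KLL sketches mark the right number up to a constant factor, but add a term of order $nL$ to the $nr$ cost of a gradient. In this work we find the optimal trade-off between upload and over-marking, and the order of the outlier fraction that the resulting algorithm tolerates.

### 1.1 PROBLEM SETTING AND ASSUMPTIONS

Let $Y=\Theta^*+S^*\in\mathbb R^{n\times d}$. Here $\Theta^*=U^*B^*$ has rank $r$ and $U^*$ has orthonormal columns. We scale so that the extreme nonzero singular values of $\Theta^*$ are $1$ and $1/\kappa$. The goal is to recover the span of $U^*$.

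**Notation.** The spectral norm, largest row norm and largest entry magnitude are $\|\cdot\|$, $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_\infty$. Put $P_\perp=I-U^*U^{*\top}$, $\mathrm{SD}(U^*,U)=\|P_\perp U\|_F$, $n_{mx}=\max(n,d)$ and $n_{mn}=\min(n,d)$. The letters $c,C$ denote absolute constants.

**Assumption 1 (incoherence, as in the source).** Rows of $U^*$ have norm at most $a:=\mu\sqrt{r/n}$, and columns of $B^*$ have norm at most $b:=\mu\sqrt{r/d}$. We write $\nu:=\mu^2\kappa^2r$.

**Assumption 2 (outliers).** $S^*$ is fixed, and at most a fraction $\alpha$ of each row and column is nonzero.

**Assumption 3 (sampling).** Each step observes an independent batch $\Phi$ that contains each entry independently with probability $q$. Robust PCA is the case $q=1$.

**Federation: the row marking problem.** A *key* is a $w$-bit integer, such as a residual magnitude followed by a column index to break ties. Each of $n$ rows has between $\beta K$ and $D$ distinct keys, divided arbitrarily among $L$ nodes. Here $\beta>1$, and $K$ and $\beta K$ are positive integers.

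The nodes simultaneously send $s$ bits each. Every node then sees all messages and marks some of its own keys. The protocol succeeds if, in every row, the $K$ largest keys are marked and fewer than $\beta K$ keys are marked. Let $\mathrm{Cost}$ be the least $s/n$ among randomized protocols that succeed on every input with probability at least $1-\delta$. The governing parameter is

$$\Lambda:=\min\Big\{L,\ \ln\frac{4n}{\delta},\ \frac{D}{\beta K},\ \min(1,\beta-1)K\Big\}\ge1 .$$

**Table 1:** *Versions of gen-AltGDmin for constant $\mu,\kappa$. The last two lines use $\beta=2$ and the hypotheses of Sec. 2.3.*

| Row marking | Words per node and row | Outlier tolerance |
|---|---|---|
| Local (source) | $0$ | $1/(Lr^{3/2})$ |
| Exact (source) | $K$ | $1/r^{3/2}$ |
| KLL (source) | $L$ times logarithms | $1/r^{3/2}$ |
| **This work** | $O(\log2\Lambda)$ | $1/r$ |
| **Limit** | $\Omega(\log2\Lambda)$ in one round | $O(1/r)$ for any algorithm |

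### 1.2 RELATED WORK

KLL (Karnin et al., 2016) controls additive rank error, which causes the factor $L$ above. The distributed summaries of Huang et al. (2011) and Huang & Yi (2019) also control additive error. Relative error sketches (Cormode et al., 2021) serve all ranks, and their size grows with the logarithm of the local list length. The selection protocols of Hübschle-Schneider et al. (2015) and Biermeier et al. (2017) use several rounds.

The $\log\log(1/\delta)$ lower bound of Karnin et al. concerns comparison-based streaming. The quantile bound of Woodruff & Zhang (2012) concerns total communication at additive error. We know of no earlier per-node lower bound for row marking that grows with $L$ or $n$.

For factorized methods with sorted thresholds and a spectral start, the published tolerances scale as $r^{-3/2}$ (Yi et al., 2016; Tong et al., 2021). Order $1/r$ is known for methods using repeated SVDs (Netrapalli et al., 2014; Cherapanamjeri et al., 2017). Yi et al. observe that gradient descent also reaches it when such a method supplies the start.

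### 1.3 CONTRIBUTIONS

Our main result determines $\mathrm{Cost}$, including its leading constant in the regime stated in the abstract. Our second result shows that gen-AltGDmin, with its own initialization, has order-optimal outlier tolerance under Assumptions 1–3.

**Novelty.** (1) The lower bound is the main new argument. It borrows the shared-prefix construction for Greater-Than (Miltersen et al., 1998) and the density-restoring partition of Göös et al. (2017). Molinaro et al. (2013) showed for other problems that $n$ copies can cost more than $n$ times one copy. Our new step gives each node a random height in each row. The heights isolate any chosen group of nodes in many rows, without the members knowing which rows. This yields both the $\log\log n$ term and the leading constant.

(2) The matching protocol combines two known ideas: geometrically spaced local ranks (Frederickson & Johnson, 1982; Cormode et al., 2021) and unbiased sampling (Huang et al., 2011).

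(3) The convergence proof tracks spectral and row norms together. Netrapalli et al. (2014) and Cai et al. (2026) use related norms for other algorithms.

## 2 FEDERATED ROW THRESHOLDING

### 2.1 GENERALIZED ALTGDMIN

We recall the source's algorithm. The map $\Pi_\Phi$ zeroes entries outside $\Phi$. The maps $\Pi_{row}$ and $\Pi_{col}$ shrink rows to norm at most $a$ and columns to norm at most $b$.

On each batch, $S$ keeps the entries of $\Pi_\Phi(Y-\hat\Theta)$ that are marked in both their row and their column. Here $\hat\Theta$ is the latest estimate, initially $0$. Each line below uses a new batch, and lines 2–3 are repeated $T$ times.

1. Set $U\leftarrow QR(\Pi_{row}(\mathrm{SVD}_r(\Pi_\Phi Y-S)))$.
2. Let $\tilde B$ minimize $\|\Pi_\Phi(Y-U\tilde B)-S\|_F$. Set $B\leftarrow\Pi_{col}\tilde B$ and $\hat\Theta\leftarrow UB$.
3. Set $U\leftarrow QR\big(U-\frac1{2q}(\Pi_\Phi(UB-Y)+S)B^\top\big)$.

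For $\gamma\ge2$, call the marks *$\gamma$-valid* if each row has at most $\gamma\alpha qd$ marks, including its $\lfloor1.5\alpha qd\rfloor+1$ largest observed magnitudes. The same must hold for columns with $n$ in place of $d$. Marks may not depend on later batches. Column marks are computed locally.

### 2.2 THE MARKING PROTOCOL

Put $\varepsilon=\beta-1$, $\Delta=\varepsilon K$, $\eta=1/\ln(e^2\Lambda)$ and $\varepsilon'=(1-\eta)\varepsilon$. In a given row, let node $\ell$ hold $d_\ell$ keys. Fix a term attaining the minimum in $\Lambda$. Set $\pi_\ell=1/\ln(4n/\delta)$ if it is the second term, $\pi_\ell=d_\ell/D$ if it is the third, and $\pi_\ell=1/L$ otherwise. Finally, put

$$u_\ell=\frac{\pi_\ell\eta^2\Delta^2}{16\beta K}.$$

**Algorithm 1 (run for each row).**

1. Node $\ell$ sorts its keys in decreasing order and pads the list with $-\infty$. It cuts the list into consecutive blocks until $\min(\beta K,d_\ell)$ positions are covered. The block following position $\rho$ has size
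$$1+\big\lfloor\max\{u_\ell,\sqrt{u_\ell\rho},\varepsilon'\rho\}\big\rfloor .$$
2. If $\varepsilon'\rho$ attains this maximum, the block is represented by its first key. Otherwise it is represented by a uniformly random member. The node sends $d_\ell$ and the finite representatives.
3. The server weights each representative by its block size. Let $\hat N(\tau)$ be the total weight of representatives that are at least $\tau$. The server broadcasts the largest representative $\tau$ with $\hat N(\tau)\ge\beta K-1-\eta\Delta/2$.
4. Each node marks its keys that are at least $\tau$.

### 2.3 THEORETICAL GUARANTEES

**Theorem 2.1 (cost of row marking).** *Let $L\ge2$, $0<\delta\le1/4$, $D\ge2\beta K$ and $v:=w-3\lceil\log_2D\rceil-2\ge1$.*

*(a) Algorithm 1 gives*
$$\mathrm{Cost}\le w\Big(\frac{\ln\Lambda+C\ln\ln3\Lambda}{\ln\beta}+C\Big).$$

*(b) Conversely,*
$$\mathrm{Cost}\ge(1-\delta)\,v\Big(\frac{\ln\Lambda-C\ln\ln3\Lambda}{\ln\beta}-1\Big).$$

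*(c) If $\beta\le2$ and $v\ge w/2$, then $\mathrm{Cost}=\Theta\big(w\ln(2\Lambda)/(\beta-1)\big)$, with absolute constants.*

Thus $\mathrm{Cost}=(1+o(1))\,w\log_\beta\Lambda$ whenever $\Lambda\to\infty$, $\ln\beta=o(\ln\Lambda)$, $\delta\to0$ and $\log D=o(w)$.

**Theorem 2.2 (outlier tolerance).** *Let Assumptions 1–3 hold, let the marks be $\gamma$-valid, and let $\alpha\le c/(\gamma\nu)$. Suppose that $q=1$, or that $q\ge C(\nu^2+1/\alpha)\log(n_{mx})/n_{mn}$. Then, with probability at least $1-C(T+1)n_{mx}^{-10}$, and surely if $q=1$,*
$$\mathrm{SD}(U^*,U_T)\le0.1\sqrt r\,\Big(1-\frac1{4\kappa^2}\Big)^T .$$

**Proposition 2.3 (limit on tolerance).** *Let $\mu,\kappa\ge1$, and let $r\ge2$ divide $n$ and $d$, with $n\ge2r$. If $\alpha n\ge1$ and $\alpha d\ge\lceil d/\nu\rceil$, then two instances satisfying Assumptions 1–2 have the same $Y$ and different column spans.*

To combine the theorems, assume $\alpha qn_{mn}\ge1$ and take $\beta=2$, $K=\lceil2\alpha qd\rceil$ and $D=\lceil2qd\rceil$. By Chernoff's bound, every row has between $2K$ and $D$ observed entries with high probability. Successful markings are then $6$-valid, and Algorithm 1 adds at most $(2T+1)\delta$ to the failure probability. The upload per node and iteration is

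$$nr+O\big(n\log\min\{L,\ \log(4n/\delta),\ 1/\alpha\}\big)\quad\text{words}.$$

For constant $\mu,\kappa$ and $\alpha$ of order $1/r$, this is $nr+O(n\log2r)$ for every $L$ and every column partition.

**Comparisons: advantages and limitations.** Theorem 2.1 addresses all three schemes in the source.

- Exact thresholds have $\beta=1+1/K$. By (c), their cost of order $K$ words is optimal.
- The KLL step has constant $\beta$. Algorithm 1 gives the same kind of rank guarantee with $O(\log L)$ words.
- When $\Lambda=L\to\infty$, part (b) shows that zero communication forces $\beta\ge L^{1-o(1)}$. Local thresholding essentially attains this.

The lower bound concerns one-round marking with worst-case keys and partitions. It is not a lower bound for robust PCA itself, which can also be solved with preset threshold schedules. For $q<1$, Theorem 2.2 does not cover outliers chosen after sampling. The factor $\kappa^2$ in Proposition 2.3 arises because Assumption 1 constrains $B^*$ rather than the right singular vectors.

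## 3 PROOF OUTLINE

### 3.1 ROW MARKING

Suppose $m$ nodes share the top of a row, so that each matters near its local rank $K/m$. If a node cannot compare its keys at that rank with those of the other $m-1$ nodes, it must mark them. If all $m$ nodes do so, too many keys are marked.

Such a coincidence has probability exponentially small in the number of nodes involved. It therefore matters for $m$ up to roughly $\log(n/\delta)$. A node does not know $m$, so it must send one word for each of about $\log_\beta\Lambda$ scales. Appendices A and B prove the upper and lower bounds.

### 3.2 OUTLIER TOLERANCE

The source loses a factor $\sqrt r$ by requiring a small initial Frobenius error. We show that the spectral and row errors contract together, so a small spectral error suffices. See Appendix C.

## A PROVING THEOREM 2.1(a)

**Estimation error.** Fix a row and a value $\tau$. Let $N_\ell$ count the keys of node $\ell$ that are at least $\tau$, and suppose $N=\sum_\ell N_\ell<\beta K$. At each node, at most one block lies partly above the cut, and only that block contributes error. Say it follows position $\rho$, has size $z$, and has $i\in[1,z-1]$ keys above the cut.

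If the block is represented by its first key, the error lies in $[0,z-1]\subseteq[0,\varepsilon'N_\ell]$. Otherwise the error $R_\ell$ has mean zero, magnitude at most $z-1$ and variance $i(z-i)$. Set $R_\ell=0$ at all other nodes. With $R=\sum_\ell R_\ell$,

$$N+R\le\hat N(\tau)\le(1+\varepsilon')N+R.\tag{1}$$

We claim that $|R|\le\eta\Delta/2$, except with probability $\delta/(2n)$. If $\sum_\ell\pi_\ell\le1$, this always holds, because Cauchy–Schwarz gives

$$|R|\le\sum_\ell u_\ell+\Big(N\sum_\ell u_\ell\Big)^{1/2}\le\frac{\eta\Delta}{16}+\frac{\eta\Delta}4 .$$

Otherwise all nodes use $\pi=1/\ln(4n/\delta)$ and a common $u$. There are two cases for a randomly represented block.

- If $z-1\le u$, then $i(z-i)\le uN_\ell$.
- If $z-1>u$, then $z-1\le\sqrt{u\rho}$, so again $i(z-i)\le u\rho\le uN_\ell$. Moreover $\sqrt{u\rho}>\varepsilon'\rho$, which gives $z-1\le u/\varepsilon'$.

Since $\eta\le1/2$, we get $|R_\ell|\le2u\beta/\varepsilon=\pi\eta^2\Delta/8$ and $\operatorname{Var}R\le\pi\eta^2\Delta^2/16$. Bernstein's inequality gives $\Pr(|R|>\eta\Delta/2)\le2e^{-1/\pi}=\delta/(2n)$.

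**Correctness.** Apply the claim in every row at the key of rank $\beta K-1$ and, if $K\ge2$, at the key of rank $K-1$. By (1), $\hat N$ reaches the server's target at the first key. At the second,

$$\hat N\le(1+\varepsilon')(K-1)+\eta\Delta/2<\beta K-1-\eta\Delta/2 .$$

So with probability at least $1-\delta$, every broadcast key has rank in $[K,\beta K-1]$.

**Message length.** Let $\rho_i$ be the end of the $i$-th block. Then $\rho_i\ge i$, $\rho_1\ge u_\ell$ and $\rho_{i+1}\ge\rho_i+\sqrt{u_\ell\rho_i}$. Induction gives $\rho_i\ge u_\ell i^2/9$. At $i_0=\lceil1/\varepsilon\rceil\ge\beta/(2\varepsilon)$ we obtain

$$\rho_{i_0}\ge\max\Big\{\frac1{\min(1,\varepsilon)},\ \frac{\pi_\ell\eta^2\beta K}{576}\Big\}.$$

Whichever term attains $\Lambda$, it follows that $\min(\beta K,d_\ell)/\rho_{i_0}\le576\beta\Lambda/\eta^2$. Each later block multiplies $\rho_i$ by at least $1+\varepsilon'\ge\beta^{1-\eta}$. Since $i_0\le1+1/\ln\beta$, the number of blocks is at most

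$$2+\frac1{\ln\beta}+\frac{\ln(576\beta\Lambda/\eta^2)}{(1-\eta)\ln\beta}\le C+\frac{\ln\Lambda+C\ln\ln3\Lambda}{\ln\beta}.$$

Sending $d_\ell$ and the list length takes $O(1)$ more words. ∎

## B PROVING THEOREM 2.1(b) AND (c)

Entropy $\mathbb H$ is measured in bits, and $h_2$ is the binary entropy function.

### B.1 A PARTITION LEMMA

This is a version of the partition of Göös et al. (2017).

**Lemma B.1.** *Let $Z\in\{0,1\}^n$ be random and $\eta>0$. Its support can be partitioned into cells, each with a set $F\subseteq[n]$ of free coordinates, so that*

$$\Pr(Z_W=y\mid\text{cell})\le2^{-\eta|W|}\quad\text{for all }W\subseteq F\text{ and all }y,\tag{2}$$

*and $\mathbb E|F|\ge\mathbb H(Z)-\eta n-2$.*

*Proof.* Let $\mathcal R$ be the part of the support not yet assigned. Choose a maximal $I$ for which some $z$ satisfies $\Pr(Z_I=z\mid\mathcal R)\ge2^{-\eta|I|}$. The empty set qualifies, so such an $I$ exists. Make $\mathcal R\cap\{Z_I=z\}$ a cell with $F=[n]\setminus I$, and repeat. Maximality gives (2).

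Let cell $e$ have mass $p_e$, and let $R_e$ be the unassigned mass just before it was chosen. Then $p_e\ge R_e2^{-\eta n}$, so

$$\mathbb H(Z)\le\mathbb E|F|+\sum_ep_e\log_2\frac1{p_e}\le\mathbb E|F|+\eta n+\sum_ep_e\log_2\frac1{R_e}.$$

The last sum is at most $\int_0^1\log_2(1/x)\,dx<2$. ∎

### B.2 PROOF OF (b)

Enlarging $C$ makes (b) vacuous for bounded $\Lambda$, so assume that $\Lambda$ exceeds a large absolute constant. Keep $\varepsilon=\beta-1$ and $\Delta=\varepsilon K$, and now set

$$\eta=\frac1{\ln\Lambda},\qquad H=\lceil1/\eta\rceil,\qquad Q=\Big\lfloor\frac{\Lambda}{30\ln(1/\eta)}\Big\rfloor,\qquad M=\Big\lfloor\frac{\eta Q}{2H}\Big\rfloor .$$

Then $\eta\le1/16$, $Q+1\le\Lambda$, and $\Lambda/\ln^3\Lambda\le M\le\eta\min(K,\Delta)$.

**Step 1: adding rows.** Run the protocol on $\lceil\eta/\delta\rceil$ separate groups of $n$ rows. This preserves $s/n$ and gives failure probability at most $\delta+\eta$. From now on, $n$ and $s$ refer to the enlarged protocol. Thus

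$$n\ge\eta e^\Lambda/4\ge\eta^{-13Q}.\tag{3}$$

**Step 2: the scales.** Define

$$\rho_0=\lceil K/M\rceil,\qquad z_t=\lceil(1+4\eta)\varepsilon\rho_{t-1}\rceil,\qquad\rho_t=\rho_{t-1}+z_t .$$

Let $J$ be the largest index with $\rho_J\le\eta K$. Since $\varepsilon\rho_0\ge1/\eta$, we have $\rho_t/\rho_{t-1}\le1+(1+5\eta)\varepsilon\le\beta^{1+5\eta}$. Also $\rho_0\le2K/M$. Hence

$$J\ge\frac{\ln(\eta M/2)}{(1+5\eta)\ln\beta}-1.\tag{4}$$

If $J=0$, there is nothing to prove. For $1\le t\le J$, put $m_t=\lfloor(1-\eta)K/\rho_{t-1}\rfloor\le M$. Then $m_t-1\ge(1-3\eta)K/\rho_{t-1}$ and $z_t\le\eta K$, so

$$m_t\rho_{t-1}+z_t\le K,\qquad(m_t-1)z_t\ge\Delta.\tag{5}$$

**Step 3: the input.** A key has five fields, listed from most to least significant:

1. a class, which is top, middle or bottom;
2. a height in $\{0,\dots,H-1\}$;
3. a block number, with earlier blocks ranked higher;
4. a payload of $v$ bits;
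5. a serial number that makes the keys of a row distinct.

These fields fit in $w$ bits.

Call $Q$ of the nodes *players*. In each row, a player holds $\rho_J$ middle keys with one common height. They form blocks $0,1,\dots,J$ of sizes $\rho_0,z_1,\dots,z_J$. Keys in a block share a payload, which is zero for block $0$. A player's *layer* $(t,i)\in[J]\times[v]$ is the vector in $\{0,1\}^n$ listing, for all rows, the $i$-th most significant payload bit of block $t$. Layers are ordered lexicographically.

Draw $(t,i)$ uniformly. Layers before $(t,i)$ are uniform and shared by all players. All other layers and all heights are uniform and independent. Write $m=m_t$ and $z=z_t$.

One further node holds $\beta K$ keys per row. Of these, $K-z-m\rho_{t-1}$ are top keys, a nonnegative number by (5), and the rest are bottom keys. Remaining nodes hold nothing. Each row has between $\beta K$ and $(Q+1)\beta K\le D$ keys, as required.

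Fix the coins so that the failure probability on this distribution is at most $\delta+\eta$. Let $\mathcal C$ consist of $(t,i)$ and the shared layers. Let $Z_\ell$ be layer $(t,i)$ of player $\ell$, let $h_\ell$ be its height vector, and let $\sigma_\ell$ be its message. Given $\mathcal C$, the players' inputs are independent.

**Step 4: short messages leave free rows.** A single player's input is uniform and independent of $(t,i)$. The chain rule over its $Jv$ layers gives

$$\mathbb H(Z_\ell\mid\mathcal C,h_\ell,\sigma_\ell)\ge n-\frac s{Jv}.$$

Apply Lemma B.1 to each of these conditional distributions. Let $F_\ell$ be the free set of the cell containing $Z_\ell$, with the rows of height $0$ removed. Put $\phi=\sum_\ell|F_\ell|/(nQ)\in[0,1]$. Since $2/n$ and $1/H$ are at most $\eta$,

$$\Pr(\phi\ge\eta)\ge\mathbb E\phi-\eta\ge1-\frac s{nJv}-4\eta.\tag{6}$$

**Step 5: isolating $m$ players.** For a set $A$ of $m$ players, let $W_A$ be the rows in $\bigcap_{\ell\in A}F_\ell$ where all members of $A$ have the same height. Let $W'_A\subseteq W_A$ be the rows where every other player has height $0$.

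Suppose $\phi\ge\eta$. For each of the $nH$ pairs of a row $j$ and a height, count the players that have $j\in F_\ell$ and that height in row $j$. The average count is at least $\eta Q/H\ge2m$, and no count exceeds $Q$. So at least $\eta n/2$ pairs have count at least $m$. By pigeonhole, some $A$ has

$$|W_A|\ge\eta n2^{-Q-1}.\tag{7}$$

Now fix any $A$, and condition on $\mathcal C$ and the inputs of its members. This determines $W_A$ and leaves the other players' heights independent and uniform. Thus $|W'_A|$ is binomial. When (7) holds, its mean is at least

$$\eta n2^{-Q-1}H^{-Q}\ge\eta^{3Q}n\ge\eta^{-10Q},$$

by (3). Chebyshev's inequality bounds the probability that it is below $\eta^{-9Q}$ by $4\eta^{10Q}$. Take a union bound over the at most $2^Q$ sets $A$. Outside an event of probability $\eta/2$,

$$\phi\ge\eta\quad\Longrightarrow\quad|W'_A|\ge\eta^{-9Q}\text{ for some }A.\tag{8}$$

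**Step 6: forcing an error.** Condition on $\mathcal C$ and on all heights, messages and cells. Suppose that a set $A$ as in (8) exists, and fix one. The players' inputs remain independent, and each player's marks now depend only on its own input.

We first record a consequence of (2). Fix $W\subseteq W'_A$ with $|W|\ge\eta^{-5Q}$, a set $A'\subseteq A$ and a bit $y$.

> $(\star)$ Except with probability $\zeta:=Q2^{-\eta^{-Q}}$, at least $\eta^{3Q}|W|$ rows $j\in W$ have $Z_{\ell,j}=y$ for all $\ell\in A'$.

To see this, reveal the players one at a time and keep the rows whose bit is $y$. On a current set of $x$ rows, at most $2^{h_2(\eta^3)x}\le2^{\eta x/2}$ patterns keep fewer than $\eta^3x$ rows. By (2), their total probability is at most $2^{-\eta x/2}$. Until such a step occurs, $x\ge\eta^{-2Q}$. A union bound proves $(\star)$.

In a row of $W'_A$, exactly $K-z$ keys lie above the block-$t$ keys of $A$. These $m$ blocks share their height and their first $i-1$ payload bits. For $\ell\in A$, let $V_\ell$ be the rows $j\in W'_A$ where $Z_{\ell,j}=1$ but player $\ell$ does not mark all of its block $t$.

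*Case 1: some $|V_\ell|\ge\eta^{-5Q}$.* The set $V_\ell$ depends only on player $\ell$. By $(\star)$, it contains a row where all other members of $A$ have bit $0$. In that row, all of block $t$ of player $\ell$ is among the $K$ largest keys. The protocol fails.

*Case 2: every $|V_\ell|<\eta^{-5Q}$.* By $(\star)$, at least $\eta^{-6Q}>Q\eta^{-5Q}$ rows of $W'_A$ have bit $1$ at every member of $A$. One of these rows lies in no $V_\ell$, so all $m$ blocks are marked there. If the $K-z$ higher keys are marked too, the row has at least $K-z+mz\ge\beta K$ marks, by (5). Otherwise one of the $K$ largest keys is missed. Either way the protocol fails.

We invoke $(\star)$ once for $W'_A$, and once for each $V_\ell$ conditionally on player $\ell$'s input. The exceptional events have total probability at most $(Q+1)\zeta\le\eta/2$.

**Conclusion.** By (6), (8) and Step 6,

$$\delta+\eta\ge\Pr(\text{failure})\ge1-\frac s{nJv}-5\eta .$$

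Hence $s/n\ge(1-\delta-6\eta)Jv$. Substituting (4), $M\ge\Lambda/\ln^3\Lambda$ and $\eta=1/\ln\Lambda$ proves (b). ∎

### B.3 PROOF OF (c)

Part (a) gives the upper bound, and (b) gives the lower bound for large $\Lambda$. It remains to show that $\mathrm{Cost}\ge cv/\varepsilon$.

Use the same key format with height $0$. In each row, node 1 holds $J=\lfloor K/\Delta\rfloor\ge1/(2\varepsilon)$ blocks of $\Delta$ keys with uniform payloads. For a given $(t,i)$, node 2 holds $K-t\Delta$ top keys, one block of $\Delta$ keys numbered $t$, and enough bottom keys to total $\beta K$. Its payload is the first $i-1$ bits of node 1's block-$t$ payload, followed by $10\cdots0$. Its serial numbers are below those of node 1.

Exactly $K-\Delta$ keys lie above the two blocks numbered $t$. A successful protocol marks all of the higher block and not all of the lower one. So node 2 marks its whole block exactly when node 1's bit $(t,i)$ is $0$.

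Each bit of node 1 is therefore recoverable, with probability at least $3/4$, from its message, the coins and its earlier layers. Fano's inequality and the chain rule give $s\ge(1-h_2(1/4))\,nJv$. ∎

## C PROVING THEOREM 2.2 AND PROPOSITION 2.3

Let $c_0$ be a small absolute constant and $\xi=c_0/\kappa^2$. Constants in $O(\cdot)$ do not depend on $c_0$. The constants in Theorem 2.2 are chosen after $c_0$. For a batch $\Phi$, write $\mathcal P=q^{-1}\Pi_\Phi$, let $\mathcal P_k$ be its action on column $k$, and put $E=q^{-1}(\Pi_\Phi S^*-S)$.

We use two standard facts.

- *Matrix Bernstein (Tropp, 2015).* Let $X_i$ be independent centered matrices with dimensions at most $n_{mx}$ and norms at most $R$. Suppose $\|\sum\mathbb EX_iX_i^\top\|$ and $\|\sum\mathbb EX_i^\top X_i\|$ are at most $V$. Then $\|\sum X_i\|\le C(\sqrt{V\log n_{mx}}+R\log n_{mx})$, except with probability $n_{mx}^{-12}$.
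- *Wedin (1972).* If $\|N\|\le g/4$, where $g=\sigma_r(A)-\sigma_{r+1}(A)$, then the top-$r$ left singular bases of $A$ and $A+N$ are within $C\sqrt r\|N\|/g$ in Frobenius norm, up to an orthogonal factor.

### C.1 MAIN LEMMA

Fix an orthonormal $U$ with $\|U\|_{2,\infty}\le4a$, and a matrix $B$ with column norms at most $b$. Call a matrix $\Gamma$ *$x$-small* if

$$\|\Gamma\|=O(\xi x),\qquad\|\Gamma B^\top\|_{2,\infty}=O(\xi xa),\qquad\|\Gamma^\top U\|_{2,\infty}=O(\xi xb).$$

**Lemma C.1.** *Let $U,B,\hat\Theta,X$ be fixed before the batch is drawn. The following hold with probability $1-O(n_{mx}^{-10})$, and surely if $q=1$.*

1. *If $\|\hat\Theta-\Theta^*\|_\infty\le xab$, then the rows and columns of $E$ have $\ell_1$ norms at most $\xi xa/b$ and $\xi xb/a$, respectively. Hence $\|E\|\le\xi x$ and $E$ is $x$-small.*
2. *If $\|X\|_\infty\le xab$, then $\mathcal PX-X$ is $x$-small.*
3. *For all $k$, $\|(U^\top\mathcal P_kU)^{-1}-I\|\le1/\sqrt r$. Also $\|\mathcal P\Theta^*-\Theta^*\|\le\xi/\sqrt r$.*

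*Proof.* (1) By Chernoff's bound, the batch has at most $1.5\alpha qd$ outliers per row and $1.5\alpha qn$ per column. At an entry kept in $S$, $qE$ equals $\hat\Theta-\Theta^*$. An outlier that is not kept is unmarked in its row or its column. Its residual is then no larger than that of some clean entry, so $|S^*_{jk}|\le2xab$.

Thus $\|E\|_\infty\le2xab/q$, with at most $2\gamma\alpha qd$ nonzeros per row and $2\gamma\alpha qn$ per column. The $\ell_1$ bounds follow from $4\gamma\alpha\mu^2r\le\xi$. The spectral norm is at most their geometric mean.

(2) Let $N=\mathcal PX-X$. Apply Bernstein to $N/x$, to each row of $NB^\top/(xa)$, and to each row of $N^\top U/(xb)$. In each case $R=O(\mu^2r/(qn_{mn}))$ and $V=O(\mu^4r^2/(qn_{mn}))$. The assumption on $q$ makes the deviation at most $\xi$.

(3) For $U^\top\mathcal P_kU-I$, both $R$ and $V$ are $O(\mu^2r/(qn_{mn}))$. The same holds for $\mathcal P\Theta^*-\Theta^*$, because $\Theta^*$ has row norms at most $a$ and column norms at most $b$. Both deviations are at most $\xi/\sqrt r$. ∎

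### C.2 PROOF OF THEOREM 2.2

For $n\times r$ matrices, define

$$|A|=\max\{\|A\|,\ \|A\|_{2,\infty}/(30a)\}.$$

Then $|AR|\le|A|\,\|R\|$ and $|P_\perp A|\le2|A|$. Let $\omega_t=0.1(1-1/(4\kappa^2))^t$. We prove by induction that, after $t$ iterations,

$$|P_\perp U|\le\omega_t,\qquad\|\hat\Theta-\Theta^*\|_\infty\le100\,\omega_tab.\tag{9}$$

The first inequality implies $\|U\|_{2,\infty}\le4a$. We work on the event that Lemma C.1 holds for all $2T+1$ batches.

**Initialization.** Here $\hat\Theta=0$, so the lemma applies with $x=1$. Let $\bar U,\Sigma$ be the top $r$ left singular vectors and values of $A=\Theta^*+E$, and let $W=A^\top\bar U$. Then $\|\Sigma^{-2}\|\le4\kappa^2$, $\|W\|\le2$, and

$$P_\perp\bar U=P_\perp EW\Sigma^{-2}.$$

In particular, $\|P_\perp\bar U\|\le8c_0$.

Put $y=\|\bar U\|_{2,\infty}/a$. The rows of $W$ have norm at most $b(1+\xi y)$, so those of $P_\perp EW$ have norm at most $\xi a(3+\xi y)$. Therefore $y\le1+4c_0(3+\xi y)$, which gives $y\le1+O(c_0)$. So $\Pi_{row}$ multiplies $\bar U$ by a diagonal matrix within $O(c_0)$ of the identity.

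The algorithm computes the singular basis $U_{00}$ of $A+\mathcal P\Theta^*-\Theta^*$. By Wedin and part 3, $\|U_{00}-\bar UO\|_F=O(c_0)$ for some orthogonal $O$. The map $\Pi_{row}$ is nonexpansive in Frobenius norm and commutes with multiplication by $O$. Hence $\|\Pi_{row}U_{00}-\bar UO\|=O(c_0)$.

After QR we have $\|P_\perp U\|=O(c_0)$ and $\|U\|_{2,\infty}\le2a$, so $\|P_\perp U\|_{2,\infty}\le3a$. This proves (9) at $t=0$.

**Analyzing the $B$ update.** Write $\omega=\omega_t$, $G=U^\top\Theta^*$, $X=\Theta^*-UG$ and $O=U^{*\top}U$. Then

$$X=\big(U^*(I-OO^\top)-P_\perp UO^\top\big)B^*,\qquad\|I-OO^\top\|\le\omega^2 .$$

So $\|X\|_\infty\le31\omega ab$. Because $U^\top X=0$, the least squares solution satisfies

$$\tilde b_k-g_k=(U^\top\mathcal P_kU)^{-1}v_k,\qquad\text{where }V=U^\top(\mathcal PX-X+E).$$

By Lemma C.1, $\|V\|=O(\xi\omega)$ and $\|v_k\|=O(\xi\omega b)$. Part 3 then gives

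$$\|\tilde b_k-g_k\|=O(\xi\omega b),\qquad\|\tilde B-G\|\le\|V\|+\|V\|_F/\sqrt r=O(\xi\omega).$$

Since $\|g_k\|\le b$, the map $\Pi_{col}$ scales each column by a factor $1-O(\xi\omega)$. Both bounds therefore hold for $B$ too. For small $c_0$ we conclude that

$$\|B\|\le1.1,\qquad\sigma_r(B)\ge0.9/\kappa,\qquad\|UB-\Theta^*\|_\infty\le50\omega ab\le100\,\omega_{t+1}ab .$$

**Analyzing the $U$ update.** On the next batch, the matrix before QR is

$$\hat U=U-\tfrac12(UB-\Theta^*+\Gamma)B^\top,\qquad\Gamma=(\mathcal P-I)(UB-\Theta^*)-E .$$

By Lemma C.1, $\Gamma$ is $\omega$-small. Multiplying by $P_\perp$ and by $U^\top$ gives

$$P_\perp\hat U=P_\perp U\big(I-\tfrac12BB^\top\big)-\tfrac12P_\perp\Gamma B^\top,$$

$$U^\top\hat U=I-\tfrac12(B-G+U^\top\Gamma)B^\top .$$

The first identity yields $|P_\perp\hat U|\le(1-0.4/\kappa^2+O(\xi))\,\omega$. The second yields $\sigma_{\min}(\hat U)\ge1-O(\xi)$. After QR,

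$$|P_\perp U^+|\le\frac{1-0.4/\kappa^2+O(\xi)}{1-O(\xi)}\,\omega\le\omega_{t+1}$$

for small $c_0$. This completes the induction. Finally, $\mathrm{SD}(U^*,U_T)\le\sqrt r\,\omega_T$. ∎

### C.3 PROOF OF PROPOSITION 2.3

We adapt the standard block example. Let the columns of $U^*$ be normalized indicators of $r$ disjoint sets of $n/r$ rows. Give the rows of $B^*$ disjoint supports, and make each row constant on its support. The first $r-1$ rows have norm $1$ and support size $d/r$. The last has norm $1/\kappa$ and support size $\lceil d/\nu\rceil\le d/r$. Its entries are at most $\sqrt{\nu/d}/\kappa=b$, so Assumption 1 holds.

Negate one nonzero entry in the last column of $U^*$. This changes the span and preserves Assumption 1 and the singular values. It changes $\Theta^*$ only in $\lceil d/\nu\rceil$ entries of one row. That difference is an admissible $S^*$, so the two instances can produce the same $Y$. ∎
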